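# Linear Programming Lower Bounds for Hedge Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghaffari, Karger and Panigrahi used random contraction to compute the connectivity $k$ of an unweighted $n$-vertex hedge graph in $n^{O(\log k)}$ time, and to approximate it within $1+\epsilon$ in $n^{O(\log(1/\epsilon))}$ time. We show, unconditionally, that neither result can be strengthened to a linear programming formulation of comparable size. As usual, the constraints may depend on the hedge graph but not on the hedge weights.

For $k\le n^{1/250}$, a linear program that is exact on all integer weights of connectivity $k$ can require $n^{\Omega(k)}$ inequalities. For polynomially many hedges, this is tight up to a factor $O(\log n)$ in the exponent. The bound holds even when every hedge has at most two components, a case solvable in randomized polynomial time. Thus the worst-case extension complexity of global min-cut is polynomial for hypergraphs, but becomes $2^{n^{\Omega(1)}}$ once hyperedges may fail in pairs. For unrestricted hedges and $n^{-1/250}\le\epsilon\le1/10$, we show that $(1+\epsilon)$-approximation can require $n^{\Omega(1/\epsilon)}$ inequalities.

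## 1 Introduction

A *hedge* is a collection of disjoint vertex sets, called its *components*. It models a group of links that fail together. The number of components is the *span* of the hedge, so hyperedges are the hedges of span one. Let $H=(V,E)$ be a hedge graph with $n$ vertices and $m$ hedges. A hedge *crosses* a cut $\emptyset\ne S\subsetneq V$ if one of its components meets both sides. Given weights $w\in\mathbb R_{\ge0}^E$, the *value* $w(S)$ is the total weight of the hedges crossing $S$. The *connectivity* is $\lambda(w)=\min_S w(S)$. Integer weights describe unweighted hedge graphs, with $w_h$ copies of hedge $h$.

Min-cuts in graphs and hypergraphs can be found by random contraction, and also by flows and linear programming. Ghaffari, Karger and Panigrahi [11] observed that hedge cut functions need not be submodular, and showed that random contraction works nevertheless. It gives an exact algorithm with running time $n^{O(\log k)}$ for unweighted connectivity $k$, and an approximation scheme with running time $n^{O(\log(1/\epsilon))}$. For constant span it gives an exact polynomial-time algorithm [7].

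We ask whether these results can be upgraded to a polyhedral description of hedge connectivity, of the kind that flows provide for hypergraphs. We show that they cannot.

We use the general model of [3, 4]. A *relaxation* of $H$ consists of a polyhedron $Q$, a point $y^S\in Q$ for every cut $S$, and, for every $w$, an affine function $\phi_w$ with $\phi_w(y^S)=w(S)$ for all $S$. Its *size* is the number of inequalities defining $Q$. Its *value* on $w$ is $\inf_Q\phi_w$, which is at most $\lambda(w)$. It is *exact* on $w$ if the value equals $\lambda(w)$, and it is *$(1+\epsilon)$-approximate* if the value is always at least $\lambda(w)/(1+\epsilon)$. The polyhedron need not be efficiently constructible.

The *hedge-cut dominant* of $H$ is the convex hull of the incidence vectors of the sets of hedges crossing a cut, plus $\mathbb R^E_{\ge0}$. Its *extension complexity* is the least size of a polyhedron that projects onto it. Any such polyhedron is a relaxation that is exact on all weights.

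Hypergraphs have exact relaxations of size polynomial in $n$ and $m$. For distinct vertices $s,t$, take $p\in[0,1]^V$ and $y\in[0,1]^E$ with $p_s=0$, $p_t=1$, and $y_h\ge p_u-p_v$ for all $u,v\in h$. Thresholding $p$ at random cuts $h$ with probability at most $y_h$. It remains to take the convex hull of the union of these polytopes [1].

Our first result is that a second component changes the answer. For $k\le n^{1/250}$, we construct a hedge graph of span two for which exactness on integer weights of connectivity $k$ requires size $n^{\Omega(k)}$ (Theorem 3.1). In particular, a min-cut problem solvable in randomized polynomial time has extension complexity $2^{n^{\Omega(1)}}$.

Our second result concerns the approximation scheme. For $n^{-1/250}\le\epsilon\le1/10$, we construct a hedge graph, now of large span, whose $(1+\epsilon)$-approximate relaxations have size $n^{\Omega(1/\epsilon)}$ (Theorem 3.2). In both results, the exponent needed by linear programming is exponentially larger than the exponent achieved by contraction.

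We also give upper bounds. For $m=n^{O(1)}$, size $n^{O(k\log n)}$ suffices for the first task and size $n^{O(\epsilon^{-2}\log(1/\epsilon)\log^2n)}$ suffices for the second (Theorem 4.1).

**1.1 Related Work.** Jaffke et al. [12] showed that, under the Exponential Time Hypothesis, hedge connectivity cannot be computed in time $(nm)^{o(\log n/(\log\log n)^2)}$. By [11], no running time lower bound can exceed quasi-polynomial. Fomin et al. [10] proved that the problem is fixed-parameter tractable in $k$, and Theorem 3.1 also excludes a polyhedral analogue of their result. Chandrasekaran et al. [5, 6] studied hedge sampling and contraction through polymatroids. Zhang and Tang [17] proved integrality gaps for specific relaxations of the NP-hard $s$-$t$ problem. We know of no earlier superpolynomial bound on the size of general relaxations of the global problem.

Yannakakis [16] related the size of linear programs to nonnegative factorizations, and Fiorini et al. [9] used this to prove exponential bounds for NP-hard problems. Among tractable problems, the principal example is Rothvoss's bound for matching [14]. Braun and Pokutta [2] and Sinha [15] extended it to approximations, and Theorem 3.2 is analogous to Sinha's bound. Our proofs do not reduce from matching. Theorem 3.1 uses only the zero pattern of the slack matrix, which for matching gives only a polynomial bound (see [14]).

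Several ingredients are borrowed. Our weights are patterned on the clique inequalities and unique disjointness matrices of [9, 16]. Sets of hedges any two of which connect the graph appear in [12]. The proof of Theorem 3.2 is a corruption argument in the style of Razborov [13], and Facts 2.1, 3.1 and 3.2 are standard. The upper bounds combine a theorem of Fiorini, Huynh and Weltge [8] with the uniform hedge sampling of [11].

**Roadmap.** Section 2 constructs the hedge graphs and their weights. Section 3 proves both lower bounds. Section 4 gives the upper bounds.

## 2 Hedge Graphs with Hidden Min-cuts

In this section, we construct weights whose min-cuts are hard to tell apart from cuts of value $k+1$.

We begin with the intuition. The weights select $k+1$ *active* hedges and some heavy edges. Any two active hedges, together with the heavy edges, connect the graph. A cut that avoids the heavy edges therefore has value $k$ if it spares an active hedge, and value $k+1$ otherwise.

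For each active hedge we build a Boolean cube of such cuts. One facet has value $k+1$, and the opposite facet has value $k$. Every direction of the cube changes which of many zero-weight *decoy* hedges are crossed. The decoys conceal the direction that separates the two facets. Since the constraints of a relaxation do not depend on the weights, they cannot ignore the decoys.

**2.1 The Construction.** Let $q$ be a sufficiently large integer, and let $K=k+1$ satisfy $2\le K\le\sqrt q$. Put
$$L=q^2,\qquad Y=40L,\qquad M=q^{40}.$$
We have not optimized these exponents. Arithmetic on bits is over $\mathbb F_2$.

There are $K$ *groups*, each consisting of $L$ *families*. Each family $f$ has its own set $Z_f$ of $Y$ *switches*. Let $Z$ be the set of all switches. A *setting* is a vector $\sigma\in\mathbb F_2^Z$. We add a dummy index $0$, with $\sigma_0=0$ in every setting. Let $U_f$ consist of $0$ and all switches outside the group of $f$. Then $|U_f|\le q^5$.

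Each family $f$ has $M$ *blocks*. A block is a disjoint union of *cells*, each consisting of $M$ *coordinates*. A block of $f$ has one cell for every tuple $(u,v,f',\theta)$ such that

- $f'$ is either $f$ or a family in another group, and
- $u\in U_f\cap U_{f'}$, $v\in U_{f'}$ and $\theta\in\mathbb F_2$.

The cells with first entry $u$ form *row* $u$ of the block. For a setting $\tau$, we write $\bar\tau$ for the vector on a block that equals $\tau_u$ throughout row $u$. There are at most $q^3$ families and at most $2q^{13}$ cells per block. So the set $W$ of all coordinates has size at most $2q^{96}$.

**The hedge graphs.** The vertex set is $V=W\times\mathbb F_2$, so $|V|\le q^{100}$. A vector $x\in\mathbb F_2^W$ defines the cut
$$S(x)=\{(c,a):x_c+a=1\}.$$
We define two hedge graphs, each with an associated space $\Sigma$ of settings. Both contain every edge on $V$ as a hedge, and one further hedge $h_B$ for each block $B$.

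- In $H_1$, the components of $h_B$ are $B\times\{0\}$ and $B\times\{1\}$. We set $\Sigma=\{0\}$.
- In $H_2$, the components of $h_B$ are $J\times\{0\}$ and $J\times\{1\}$ for all rows $J$ of $B$. We set $\Sigma=\mathbb F_2^Z$.

Each graph has at most $|V|^2$ hedges. In $H_1$, the cut $S(x)$ spares $h_B$ exactly when $x$ is constant on $B$. In $H_2$, it does so exactly when $x$ is constant on each row of $B$. Everything up to the end of Section 3.1 applies to both graphs.

**Frames.** A *frame* consists of the following choices. In a random frame they are uniform and independent.

1. For each block $B$ of each family $f$: a setting $t_B\in\Sigma$, a bit $b_B$, and a switch $\ell_B\in Z_f$.
2. For each coordinate $c$ of such a block: a bit $p_c$ and an index $\ell_c\in U_f$.
3. For each family $f$: one *special* block $B_f$. Its other blocks are *decoys*. We write $t_f=t_{B_f}$.
4. For each cell of each special block: one *marked* coordinate.

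A frame maps each setting $\sigma$ to a default vector $x^*(\sigma)\in\mathbb F_2^W$, as follows.

- On a decoy $B$, it equals $\bar t_B$ if $b_B+\sigma_{\ell_B}=0$, and $p|_B$ otherwise.
- At an unmarked coordinate $c$ of a special block, it equals $p_c+\sigma_{\ell_c}$.
- At the marked coordinate of cell $(u,v,f',\theta)$ of $B_f$, it equals $\theta+\sigma_v$ if $f'=f$, and $(t_f+\sigma)_u$ otherwise.

For each family $f$, the vector $x^f(\sigma)$ is obtained from $x^*(\sigma)$ by two changes.

- The block $B_f$ is overwritten with $\overline{t_f+\sigma}$.
- In every special block of every other group, the marked coordinate of each cell $(u,v,f,\theta)$ is overwritten with $\theta+\sigma_v$.

We call $*$ and the families *modes*. A *literal on $u$* is a function $\sigma\mapsto\theta+\sigma_u$, and it is *over $U_f$* if $u\in U_f$. In every mode, each coordinate is a literal. Hence so is the indicator that a given vertex lies in the cut. The definitions give the following property.

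> **(P)** The literal of a coordinate differs from its default literal in at most one mode $f$. In that case, both literals are over $U_f$.

To check (P), note that overwriting $B_f$ does not change the marked coordinate of a cell with $f'\ne f$.

**The weights.** An *active set* $A$ contains one family from each group. The *profile* of a vertex is the list of its literals in the modes $\{*\}\cup A$. Given a frame and $A$, define $w$ as follows. The hedges $h_{B_f}$ with $f\in A$ have weight $1$. Edges whose ends have equal profiles are *heavy* and have weight $k$. All other hedges have weight $0$.

**2.2 The Analysis.** We first compute the cut values. We regard $\mathbb F_2^{Z_f}$ as the space of settings supported on $Z_f$.

LEMMA 2.1. *For every frame and active set, $\lambda(w)=k$. Moreover:*

*(a) $S(x^*(\sigma))$ has value $k+1$ for every setting $\sigma$;*

*(b) $S(x^f(\sigma))$ has value $k$ for every $f\in A$ and $\sigma\in\Sigma+\mathbb F_2^{Z_f}$.*

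*Proof.* For $f'\in A$ and literals $\mu,\nu$ over $U_{f'}$, let $[\mu,f',\nu]$ be the profile with $\nu$ in mode $f'$ and $\mu$ in all other modes. By (P), every vertex has a profile of this form. This includes profiles with a single repeated literal, since $K\ge2$ and so every literal is over some $U_{f'}$ with $f'\in A$.

Let $f\in A$. We claim that every profile $[\mu,f',\nu]$ whose mode-$f$ literal is over $U_f$ occurs in $B_f\times\mathbb F_2$. If $f'=f$, let $\nu$ be on $u$ and $\mu$ on $v$. If $f'\ne f$, let $\mu$ be on $u$ and $\nu$ on $v$. In both cases $B_f$ has the cells $(u,v,f',\theta)$. If $c$ is the marked coordinate of such a cell, then the vertex $(c,a)$ has the literals $(t_f+\sigma)_u+a$ and $\theta+\sigma_v+a$ in the required modes. Choosing $a$ and then $\theta$ proves the claim.

For $\nu$ over $U_f$, let $C_f(\nu)$ be the set of all vertices with literal $\nu$ in mode $f$. Its vertices in $B_f\times\mathbb F_2$ have the same row and the same second entry, so they lie in one component of $h_{B_f}$. By the claim, each of its other vertices has a heavy edge to one of these. Hence $h_{B_f}$ and the heavy edges connect $C_f(\nu)$.

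Now take distinct $f_1,f_2\in A$. A vertex with profile $[\mu,f',\nu]$ lies in some set $C_{f_1}(\cdot)$ or $C_{f_2}(\cdot)$. This is clear if $f'\in\{f_1,f_2\}$. Otherwise it holds because $\mu$ is over $U_{f_1}$ or over $U_{f_2}$. For every $\nu$ over $U_{f_1}$, the profile $[0,f_1,\nu]$ occurs, so $C_{f_1}(\nu)$ meets $C_{f_2}(0)$. Symmetrically, every $C_{f_2}(\nu)$ meets $C_{f_1}(0)$. Thus any two active hedges and the heavy edges connect $V$.

Consequently, every cut is crossed by a heavy edge or by at least $K-1=k$ active hedges. So $\lambda(w)\ge k$.

No heavy edge crosses the cuts in (a) and (b). In (a), the marked coordinates of cells $(0,0,f,0)$ and $(0,0,f,1)$ of $B_f$ lie in one row and have different values, so every active hedge crosses. In (b), the vector on $B_f$ is $\overline{t_f+\sigma}$. It is constant on rows, and in $H_1$ it is zero because $Z_f\cap U_f=\emptyset$. So $h_{B_f}$ is spared, and the value is $k$. ∎

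**The cubes.** Fix $\sigma\in\Sigma$, and choose a *pivot* $s_f\in Z_f$ for each family. With $e_s$ denoting a unit vector, put
$$x=x^*(\sigma),\qquad z_s=x^*(\sigma+e_s)+x,\qquad d_f=x^f(\sigma)+x.$$
For $s\in Z_f$, let $\tilde z_s=z_s+d_f$ if $s=s_f$, and let $\tilde z_s=z_s$ otherwise. The map $x^*$ is affine, and by (P) the map $x^f+x^*$ does not depend on the switches in $Z_f$. Therefore, for $\zeta\in\mathbb F_2^{Z_f}$,
$$
x+\sum_{s\in Z_f}\zeta_s\tilde z_s=
\begin{cases}
x^*(\sigma+\zeta)&\text{if }\zeta_{s_f}=0,\\
x^f(\sigma+\zeta)&\text{if }\zeta_{s_f}=1.
\end{cases}\tag{2.1}
$$
The *view* of a group $g$ consists of $x$ and the vectors $\tilde z_s$ for all switches $s$ of $g$. We will show that the view reveals almost nothing about the pivots. All distances between distributions are total variation distances.

FACT 2.1. *Take $M$ i.i.d. symbols, and overwrite a uniformly random position with a fixed symbol of probability $\pi>0$. This moves the distribution by at most $1/(2\sqrt{M\pi})$.*

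*Proof.* The likelihood ratio is $N/(M\pi)$, where $N$ counts occurrences of the fixed symbol. Under the original distribution, it has mean $1$ and variance at most $1/(M\pi)$. Apply the Cauchy–Schwarz inequality. ∎

LEMMA 2.2. *For every $\sigma\in\Sigma$ and every group $g$, there is a distribution $\mathcal I_g$ on views such that:*

*(a) for every choice of pivots, the view of $g$ in a random frame is within distance $1/q$ of $\mathcal I_g$;*

*(b) for every switch $s$ of $g$, replacing $x$ by $x+\tilde z_s$ preserves $\mathcal I_g$.*

*Proof.* Let $\mathcal I_g$ be the distribution of $(x,(z_s))$ when the construction is run with no marked coordinates and with every block of group $g$ a decoy. It does not involve the pivots. In this experiment, adding $z_s$ to $x$ amounts to flipping $b_B$ for the decoys with $\ell_B=s$, and flipping $p_c$ for the coordinates of special blocks with $\ell_c=s$. These flips preserve the distribution and all the vectors $z_{s'}$. This proves (b). We prove (a) in two steps.

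*Removing the marks.* Condition on everything except the marks and the pairs $(p_c,\ell_c)$ in special blocks. This fixes the view on all decoys. We describe the rest of the view by one symbol per coordinate.

In a special block $B_f$ of group $g$, the symbol of $c$ is $x_c$. These symbols determine the view on $B_f$, since there $\tilde z_{s_f}=x+\overline{t_f+\sigma}$ and the other vectors $\tilde z_s$ of the view vanish. At unmarked coordinates, the symbols are independent uniform bits.

In a special block of another group, the symbol of $c$ is $x_c$ together with the set of switches $s$ of $g$ with $\tilde z_s(c)=1$. At an unmarked coordinate, the set is $\{\ell_c\}$ if $\ell_c$ belongs to $g$, and is empty otherwise. The bit is uniform and independent of the set. So these symbols are i.i.d., and each symbol whose set has size at most one has probability at least $1/(2q^5)$.

Consider the marked coordinate $c$ of a cell $(u,v,f',\theta)$ in such a block. If $f'$ is in $g$, then $z_s(c)=0$ for all switches $s$ of $g$, and among the families of $g$ only $f'$ can have $d_{f'}(c)=1$. If $f'$ is not in $g$, then $d_f(c)=0$ for all families $f$ of $g$, and at most one $z_s(c)$ is nonzero. In both cases, the set has size at most one.

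In every special block, the symbol of a marked coordinate is determined by its cell and the conditioning. The cells are independent, and each is an instance of Fact 2.1. There are at most $2q^{16}$ of them. So omitting all marks from the construction moves the view by at most
$$q^{16}\sqrt{2q^5/M}=\sqrt2\,q^{-3/2}.$$

*Removing the special blocks of $g$.* Once there are no marks, the view on the blocks of other groups depends only on the frame choices for those groups. It already has the law prescribed by $\mathcal I_g$.

Consider a family $f$ of $g$. Give each decoy $B$ the symbol $(\ell_B,\,b_B+\sigma_{\ell_B})$, which is uniform in $Z_f\times\mathbb F_2$. Give $B_f$ the symbol $(s_f,1)$. Given the symbols, the view is independent across these blocks. On a block with symbol $(s,b)$ it has the following law. Draw $t\in\Sigma$ and $p\in\mathbb F_2^B$ uniformly. Set $x=\bar t$ if $b=0$, and $x=p$ if $b=1$. Set $\tilde z_s=\bar t+p$, and let the other vectors vanish.

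For a decoy, this is the definition. For $B_f$, it holds because $x|_{B_f}$ is uniform and independent of $t_f$, while $t_f+\sigma$ is uniform in $\Sigma$. By Fact 2.1, turning the $L$ special blocks of $g$ into decoys moves the view by at most $L\sqrt{2Y/M}$. The result is $\mathcal I_g$, and the two errors sum to less than $1/q$. ∎

## 3 Lower Bounds for Relaxations

In this section, we show that a small set of inequalities cannot detect the pivots. We use the easy direction of the factorization theorem [3, 16].

FACT 3.1. *For every relaxation of size $R-1$ there are functions $\beta_1,\dots,\beta_R:\mathbb F_2^W\to\mathbb R_{\ge0}$ with the following property. If the value on $w$ is at least $\tau$, then there are $\alpha_1,\dots,\alpha_R\ge0$ such that*
$$w(S(x))-\tau=\sum_r\alpha_r\beta_r(x)\quad\text{for all }x.$$

*Proof.* For $r<R$, let $\beta_r(x)$ be the slack of the $r$th inequality at $y^{S(x)}$. Let $\beta_R=1$. Apply Farkas' lemma to the valid inequality $\phi_w\ge\tau$. ∎

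**3.1 Comparing Opposite Facets.** A bounded function on a cube can strongly favor one facet over its opposite in only a few directions.

FACT 3.2. *Let $\beta:\mathbb F_2^Y\to[0,1]$, and let $\beta^{s,a}$ be its mean on the facet $\zeta_s=a$. At most $6q$ directions $s$ satisfy $\beta^{s,1}<\beta^{s,0}/3-2^{-q}$.*

*Proof.* If such a direction exists, the mean of $\beta$ is at least $2^{-q}$. The distribution proportional to $\beta$ then has entropy at least $Y-q$ bits. In each such direction $\Pr[\zeta_s=1]<1/4$, so $\zeta_s$ has entropy below $5/6$. Subadditivity of entropy gives the bound. ∎

Fix functions $\beta_1,\dots,\beta_R:\mathbb F_2^W\to[0,1]$. For uniform $\zeta\in\mathbb F_2^{Z_f}$, define
$$
\beta^0_{r,f}(\sigma)=\mathbb E\big[\beta_r(x^*(\sigma+\zeta))\mid\zeta_{s_f}=0\big],\qquad
\beta^1_{r,f}(\sigma)=\mathbb E\big[\beta_r(x^f(\sigma+\zeta))\mid\zeta_{s_f}=1\big].
$$
We say that $f$ is *$r$-good at $\sigma$* if $\beta^1_{r,f}(\sigma)\ge\beta^0_{r,f}(\sigma)/3-2^{-q}$.

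LEMMA 3.1. *Let $R\le q^{K/4}$ and $\sigma\in\Sigma$. Choose the frame, the pivots and the active set $A$ uniformly and independently. With probability at least $0.9$, the following hold for every $r$:*

*(a) at least $K/2$ families of $A$ are $r$-good at $\sigma$;*

*(b) if $\beta_r(x^*(\sigma))=1$, then $\beta^0_{r,f}(\sigma)\ge4\cdot2^{-q}$ for every family $f$.*

*Proof.* Fix a group $g$. By (2.1), the numbers $\beta^0_{r,f}$ and $\beta^1_{r,f}$ for its families are determined by its view and its pivots. By Lemma 2.2(a), we may assume that the view is drawn from $\mathcal I_g$ independently of the pivots. This costs $1/q$ in probability, once for the group and simultaneously for all $r$.

Fix $r$ and the view. By Fact 3.2, the families of $g$ fail to be $r$-good independently, each with probability at most $6q/Y$. The probability that at least $q$ of them fail is at most
$$\binom Lq\left(\frac{6q}{Y}\right)^q\le\left(\frac{6eL}{Y}\right)^q\le2^{-q}.$$

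For (b), fix $r$, $f$ and $s_f$. Add to $x$ a uniformly random combination of the vectors $\tilde z_s$ with $s\in Z_f\setminus\{s_f\}$. This leaves $\beta^0_{r,f}$ unchanged, and it preserves $\mathcal I_g$ by Lemma 2.2(b). Hence
$$
\mathbb E\big[\beta_r(x)\,\mathbf 1\{\beta^0_{r,f}<4\cdot2^{-q}\}\big]
=\mathbb E\big[\beta^0_{r,f}\,\mathbf 1\{\beta^0_{r,f}<4\cdot2^{-q}\}\big]\le4\cdot2^{-q}.
$$
This bounds the probability that (b) fails for $r$ and $f$.

Now suppose that, for every $r$, fewer than $q$ families in each group fail to be $r$-good. The active families are chosen independently, and each fails with probability at most $q/L=1/q$. So (a) fails for a given $r$ with probability at most $2^Kq^{-K/2}$. The total failure probability is at most
$$\frac Kq+KR(1+4L)2^{-q}+R\,2^Kq^{-K/2}.$$
Since $K\le\sqrt q$ and $R\le q^{K/4}$, this tends to zero as $q$ grows, uniformly in $K$. ∎

For the rest of this section, let $n$ be sufficiently large, let $1\le k\le n^{1/250}$, and put $q=\lfloor n^{1/100}\rfloor$. Then $K\le\sqrt q$ and $|V|\le n$. A relaxation of size $R-1<n^{k/500}$ has $R\le q^{K/4}$.

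**3.2 Exact Relaxations.** Suppose that a relaxation of $H_1$ has size less than $n^{k/500}$ and is exact on all integer weights of connectivity $k$. Take the functions $\beta_r$ of Fact 3.1. Apply Lemma 3.1, with $\sigma=0$, to the indicator functions of their supports. Fix an outcome satisfying the lemma, and let $w$ be its weight vector. Then
$$w(S(x))-k=\sum_r\alpha_r\beta_r(x).$$

At $x^*(0)$ the left side equals $1$. So some $r$ has $\alpha_r>0$ and $\beta_r(x^*(0))>0$. Choose an $r$-good family $f\in A$. By Lemma 3.1(b), the support of $\beta_r$ has density at least $(4/3-1)2^{-q}>0$ on the facet $\zeta_{s_f}=1$. Thus $\beta_r(x^f(\zeta))>0$ for some $\zeta\in\mathbb F_2^{Z_f}$. At this vector the right side is positive, while the left side is zero by Lemma 2.1(b). This contradiction proves our first theorem.

THEOREM 3.1. *For all sufficiently large $n$ and all integers $1\le k\le n^{1/250}$, there is a hedge graph with at most $n$ vertices and $n^2$ hedges, each of span at most two, with the following property. Every relaxation that is exact on all integer weights of connectivity $k$ has size at least $n^{k/500}$.*

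Taking $k=\lfloor n^{1/250}\rfloor$ gives the separation from hypergraphs.

COROLLARY 3.1. *There are hedge graphs of span two, with at most $n$ vertices and $n^2$ hedges, whose hedge-cut dominants have extension complexity $2^{n^{\Omega(1)}}$.*

**3.3 Approximate Relaxations.** For approximations, it is not enough to find one min-cut in the support of $\beta_r$. We must compare averages. The rows of $H_2$ make this possible, because Lemma 2.1(b) now holds for all settings.

Suppose that a relaxation of $H_2$ has size less than $n^{k/500}$, and has value at least $k-1/10$ on all integer weights of connectivity $k$. Take the functions of Fact 3.1. Discard those that vanish identically, and scale the others to have maximum $1$.

Apply Lemma 3.1 to these functions and average over $\sigma\in\mathbb F_2^Z$. We obtain one frame, one choice of pivots and one active set for which conclusion (a) holds for at least a $0.9$ fraction of the settings. The corresponding weights $w$ do not depend on $\sigma$. Write
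$$D(x)=w(S(x))-k+\tfrac1{10}=\sum_r\alpha_r\beta_r(x).$$
Evaluating at a maximizer of $\beta_r$ gives $\alpha_r\le k|V|^2\le q^{201}$. Hence $2^{-q}\sum_r\alpha_r\le0.01$ for large $q$. By Lemma 2.1, we have $D(x^*(\sigma))=1.1$ and $D(x^f(\sigma))=0.1$ for all $\sigma$ and all $f\in A$.

Let $G_{r,f}(\sigma)$ be the indicator that $f$ is $r$-good at $\sigma$. It is unchanged when a vector supported on $Z_f\setminus\{s_f\}$ is added to $\sigma$. So, for uniform $\sigma$,
$$
\begin{aligned}
\mathbb E\,\beta_r(x^f(\sigma))
&=\mathbb E\,\beta^1_{r,f}(\sigma)\\
&\ge\tfrac13\,\mathbb E\big[G_{r,f}(\sigma)\,\beta^0_{r,f}(\sigma)\big]-2^{-q}
&&\text{(by the definition of good)}\\
&=\tfrac13\,\mathbb E\big[G_{r,f}(\sigma)\,\beta_r(x^*(\sigma))\big]-2^{-q}
&&\text{(by the invariance of }G_{r,f}).
\end{aligned}
$$
Multiply by $\alpha_r$, sum over $r$, and average over $f\in A$. For a $0.9$ fraction of the settings, the average of $G_{r,f}(\sigma)$ over $f\in A$ is at least $1/2$ for every $r$. Therefore
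$$0.1\ \ge\ \tfrac13\cdot\tfrac12\cdot0.9\cdot1.1-0.01=0.155,$$
which is a contradiction.

Given $\epsilon\le1/10$, take $k=\lfloor1/(10\epsilon)\rfloor\ge1/(20\epsilon)$. Then $k/(1+\epsilon)\ge k-1/10$, and our second theorem follows.

THEOREM 3.2. *For all sufficiently large $n$ and all $n^{-1/250}\le\epsilon\le1/10$, there is a hedge graph with at most $n$ vertices and $n^2$ hedges for which every $(1+\epsilon)$-approximate relaxation has size at least $n^{1/(10^4\epsilon)}$.*

The hedges of $H_2$ have large span. We do not know whether Theorem 3.2 holds for span two.

## 4 Upper Bounds from Formulas and Sampling

In this section, we show that the exponent in Theorem 3.1 is nearly optimal, and we construct approximate relaxations by sampling. We may assume that $H$ is connected, since otherwise $\lambda$ is identically zero.

We use the following consequence of [8, Theorem 4]. Let $\psi$ be a monotone Boolean formula in $m$ variables with $|\psi|$ leaves, and let $j\ge1$ be an integer. Then there is a polytope $Q_j\subseteq[0,1]^m$ of extension complexity at most $2m|\psi|^j$ that contains $\psi^{-1}(1)$. It satisfies every inequality $w\cdot y\ge i$ that is valid for $\psi^{-1}(1)$ and has $w\in\mathbb Z^m_{\ge0}$ and $i\le j$. (In the terminology of [8], these inequalities have pitch at most $j$.)

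Let $\psi(y)$ state that deleting the hedges with $y_h=1$ disconnects $H$. Repeated squaring gives a monotone formula of size $mn^{O(\log n)}$ for connectivity, and its dual computes $\psi$. With the objective $w\cdot y$, an extension of $Q_j$ is a relaxation of $H$, and
$$w\cdot y\ge\min\{\lambda(w),j\}\qquad\text{for all }y\in Q_j,\ w\in\mathbb Z^E_{\ge0}.\tag{4.1}$$

To handle arbitrary weights, we sample hedges as in [11]. We only need a bound in expectation.

LEMMA 4.1. *Let $\lambda(w)=1$ and $0<\epsilon\le1/10$. Put $\gamma=\log_2(1/\epsilon)$, $T=\gamma\ln(2n)/\epsilon^2$ and $j=\lceil T\rceil$. Let the $w'_h$ be independent Poisson variables with means $Tw_h$. Then $X=\min\{\lambda(w'),j\}$ satisfies $\mathbb EX\ge(1-3\epsilon)T$.*

*Proof.* Let copies of each hedge $h$ arrive at Poisson rate $w_h$, so that $w'$ counts the arrivals up to time $T$. Let $N_t$ be the number of connected components at time $t$.

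While $N_t>1$, let $\rho_h$ be the fraction of these components whose cuts are crossed by $h$. Then $\sum_hw_h\rho_h\ge1$. An arrival of $h$ leaves at most $(1-\rho_h/2)N_t$ components. By convexity, $(1-\rho_h/2)^\gamma\le1-(1-\epsilon)\rho_h$. So $\mathbb E[N_t^\gamma\mathbf 1\{N_t>1\}]$ decays at rate at least $1-\epsilon$, and
$$\Pr[N_t>1]\le n^\gamma e^{-(1-\epsilon)t}.$$

Given $w'$, each sampled copy arrives before time $\epsilon T$ independently with probability $\epsilon$. Considering a min-cut of $w'$ gives $\Pr[N_{\epsilon T}>1]\ge\mathbb E(1-\epsilon)^{\lambda(w')}$. By Jensen's inequality,
$$(1-\epsilon)^{\mathbb EX}\le\mathbb E(1-\epsilon)^X\le n^\gamma e^{-(1-\epsilon)\epsilon T}+e^{-\epsilon T}\le e^{-(1-2\epsilon)\epsilon T}.$$
Take logarithms and use $-\ln(1-\epsilon)\le\epsilon/(1-\epsilon)$. ∎

Apply (4.1) to $w'$ and take expectations. After scaling, this gives $w\cdot y\ge(1-3\epsilon)\lambda(w)$ for all $y\in Q_j$ and all $w\ge0$. Replacing $\epsilon$ by $\epsilon/6$ gives the second part of the next theorem. The first part is (4.1) with $j=k$.

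THEOREM 4.1. *Every hedge graph with $n$ vertices and $n^{O(1)}$ hedges has a relaxation of size $n^{O(k\log n)}$ that is exact on all integer weights of connectivity at most $k$. For $0<\epsilon\le1/10$, it has a $(1+\epsilon)$-approximate relaxation of size $n^{O(\epsilon^{-2}\log(1/\epsilon)\log^2n)}$.*

For exact relaxations, the exponents in Theorems 3.1 and 4.1 differ by a factor $O(\log n)$. For approximations, a gap between $1/\epsilon$ and $1/\epsilon^2$ remains, in addition to logarithmic factors.
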